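# Sharp Approximation Rates for Autonomous Kernel ODE Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel ODE transport (KODE) generates samples by moving a reference measure along a velocity field from a reproducing kernel Hilbert space. We determine how accurate its autonomous version can be. On the torus of dimension $d\ge2$, consider velocities of $H^s$ norm at most $r$ and an MMD loss of Sobolev order $\tau$. Over the targets reachable by a Lipschitz flow, the worst-case bias is at least of order $r^{-\tau/(s-1)}$. This rate is attained when $s$ exceeds an explicit threshold. Inducing points with fill distance $h$ then add only $h^\tau$, with no factor exponential in $r$, and this exponent is optimal for radii polynomial in $1/h$. In Wasserstein distance the same results hold with $\tau=1$ for every integer $s>d/2+1$. The lower bounds come from a conservation law, and the optimal fields are branched networks of thin, fast pipes.

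## 1 Introduction

A transport-based generative model represents a target measure $\nu$ as the image of a simple reference measure $\eta$. In the KODE method of Pandey, Hosseini, Batlle and Owhadi [1], the transport map is the time-one flow of an ODE. The velocity is a combination of kernels centered at inducing points and has norm at most $r$ in a reproducing kernel Hilbert space (RKHS). It is fitted by minimizing a maximum mean discrepancy (MMD).

Suppose that some Lipschitz field $v^\dagger$ transports $\eta$ to $\nu$. The main theorem of [1] then bounds the error, with high probability, by a multiple of

$$
(e^{Cr}-1)\,h^k+N^{-1/2}+\inf_{\|v\|\le r}\|v-v^\dagger\|_\infty . \tag{1.1}
$$

Here $h$ is the fill distance of the inducing points, $k$ measures the smoothness of the kernel, and $N$ is the sample size.

The experiments of [1] compare time-dependent velocities with time-independent ones. The latter model, *autonomous KODE*, is cheaper and usually less accurate, and (1.1) says little about it. If $v^\dagger$ depends on time, the last term does not tend to zero. If $v^\dagger$ is autonomous, making that term small requires a large $r$, and the first term then asks for exponentially many inducing points.

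This article finds the optimal replacement for the first and last terms of (1.1) in the autonomous model. Subsection 1.1 states the results, Subsection 1.2 discusses earlier work, and Subsection 1.3 gives an outline.

### 1.1 Summary of contributions

We work on $\mathbb T=\mathbb R^d/\mathbb Z^d$ with the uniform reference $\eta$. Fix an integer $s>d/2+1$. Let $U$ be the periodic Matérn kernel defined by $(1-\Delta)^sU=\delta_0$, whose RKHS is $H^s(\mathbb T)\subset C^1(\mathbb T)$. For a finite set $X\subset\mathbb T$ with fill distance $h_X=\sup_x\operatorname{dist}(x,X)$, put

$$
\mathcal U_r=\{v:\mathbb T\to\mathbb R^d\mid \|v\|_{H^s}\le r\},\qquad
\mathcal U_r^X=\Big\{v\in\mathcal U_r\ \Big|\ v=\sum_{x\in X}c_xU(\cdot-x),\ c_x\in\mathbb R^d\Big\}.
$$

Write $\phi_t$ for the flow of $v$ and $\rho_v=\phi_1\#\eta$. We measure errors by a discrepancy $D$ of *order* $\tau$, which is one of the following:

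- $D=\mathrm{MMD}_K$, where the RKHS of $K$ is $H^\tau(\mathbb T)$ up to equivalence of norms and $\tau>d/2$. The periodized Laplace kernel has $\tau=(d+1)/2$.
- $D=W_1$, the 1-Wasserstein distance, for which we set $\tau=1$.

The bias of a class $\mathcal F$ of fields is

$$
\mathcal E(\nu;\mathcal F)=\inf_{v\in\mathcal F}D(\rho_v,\nu).
$$

Let $\mathcal L_L$ be the set of images of $\eta$ under time-one flows of $L$-Lipschitz fields on $[0,1]\times\mathbb T$. These are the targets allowed in [1]. Let $\mathcal M_b$ be the set of probability densities with values in $[1/b,b]$. Liouville's formula gives $\mathcal L_L\subset\mathcal M_b$ for $b=e^{dL}$.

**Main Theorem 1.** *Let $d\ge2$, $L>0$ and $b>1$. The following hold for all $r\ge1$, with positive constants independent of $r,J,X,\nu$.*

*(i) There is $\nu\in\mathcal L_L$ such that*

$$
\mathcal E(\nu;\mathcal U_r)\ge c\,r^{-\tau/(s-1)} .
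$$

*(ii) For all $\omega>0$ and $J\ge1$ there is $\nu\in\mathcal L_L$ such that every set $X$ of at most $J$ points satisfies*

$$
\mathcal E(\nu;\mathcal U_r^X)\ge c_\omega\,r^{-\omega}J^{-\tau/d}.
$$

*(iii) Suppose that $D=W_1$, or that $D=\mathrm{MMD}_K$ and*

$$
s>1+\frac{d+1}{d-1}\,\tau. \tag{1.2}
$$

*Then every $\nu\in\mathcal M_b$ and every $X$ satisfy*

$$
\mathcal E(\nu;\mathcal U_r^X)\le C\big(r^{-\tau/(s-1)}+h_X^\tau\big).
$$

The theorem has several consequences.

1. Under the hypothesis of (iii), bias $\epsilon$ is reached with $r\asymp\epsilon^{-(s-1)/\tau}$ and $J\asymp\epsilon^{-d/\tau}$ inducing points. This radius is necessary. For radii polynomial in $1/\epsilon$ the exponent of $J$ is also necessary, even if the positions of the points are trained. By comparison, when $v^\dagger$ is autonomous, mollifying it in (1.1) leads to $r\asymp\epsilon^{-(s-1)}$ and $J=\exp(O(\epsilon^{-(s-1)}))$.
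2. Part (i) applies to every velocity kernel whose RKHS embeds in $H^s$. For the periodized Gaussian kernel, the worst-case bias therefore decays more slowly than every power of $r$.
3. On some targets, every field that attains the optimal rate is nearly at rest on most of the torus, although it moves a fixed amount of mass over a fixed distance (Remark 2.6). The optimal rate is unattainable when $d=1$.

The second result shows that autonomy has a cost even for a target that the time-dependent model represents exactly.

**Main Theorem 2.** *There is a field $v^\dagger\in C^\infty([0,1];H^s)$ whose time-one flow sends $\eta$ to a measure $\nu$ satisfying*

$$
\mathcal E(\nu;\mathcal U_r)\ge c\,r^{-C}\qquad\text{for all } r\ge1 .
$$

This $v^\dagger$ has finite norm for the product kernel of [1] with spatial factor $U$ and $H^1$ regularity in time. Thus time-dependent KODE is well specified at a finite radius, while no autonomous $H^s$ field reaches $\nu$.

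### 1.2 Relevant Literature

#### 1.2.1 Error analysis of ODE models

The closest earlier result is (1.1), which is proved on a bounded domain and comes without a lower bound. Statistical rates for time-dependent neural ODEs are given in [2]. The minimal time or path length needed by time-dependent flows is studied in [3, 4].

We know of no earlier polynomial lower bound on the bias of an autonomous RKHS ball. Grönwall's inequality only makes $v\mapsto\rho_v$ Lipschitz with constant $e^{Cr}$, so covering arguments based on it give exponentially small lower bounds.

#### 1.2.2 Autonomous flows

Stationary velocities are common in image registration [5]. Their time-one maps form a small set of diffeomorphisms [6], and recent work derives obstructions to the approximation of maps [7, 8]. These obstructions do not settle the problem for measures, since many maps have the same pushforward.

De Nitti and Fernández-Real [9] transport densities exactly by autonomous fields that may be discontinuous. In dimension one they also obtain approximate transport by Lipschitz fields. Poisson flows [10] and Beckmann transport models [11] generate samples by following an autonomous field until it reaches the support of the target. We ask instead for the optimal accuracy at a fixed time and a given Sobolev norm.

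#### 1.2.3 Origins of the techniques

That an autonomous Liouville evolution has constant speed is familiar from classical speed limits [12]. Controlling the volume of a basin through the divergence is the mechanism of gravitational allocation [13, 14]. Dyadic trees are standard in branched transport [15]. Brouwer's theorem is used to match moments in [16], and Lemma 2.9 follows the scheme of DeVore and Ron [17].

### 1.3 Outline

Section 2 contains all proofs. After a short review, it treats the lower bounds, the upper bound, and Main Theorem 2, in that order. Section 3 lists the limitations of the results and some open questions.

## 2 Theory

We identify measures with their densities and functions on $\mathbb T$ with their periodic lifts. Matrices carry the Frobenius norm. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d,s,D,L,b$, unless further dependence is indicated.

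### 2.1 Brief review of Sobolev spaces and the two discrepancies

We use the Bramble–Hilbert lemma for real orders [18], combined with Sobolev embedding and scaling. If $Q$ is a cube of side $H$, $\sigma>d/2$ and $f\in H^\sigma(Q)$, then some polynomial $q$ of degree less than $\sigma$ satisfies

$$
\sup_Q|f-q|\lesssim H^{\sigma-d/2}|f|_{H^\sigma(Q)}. \tag{2.1}
$$

If $\sigma>d/2+1$, then $H\sup_Q|\nabla(f-q)|$ obeys the same bound. The squared seminorms over disjoint cubes sum to $O(\|f\|_{H^\sigma}^2)$.

**Lemma 2.1.** *Let $\mu,\nu$ be probability densities. Put $p=2\tau$ for MMD and $p=1$ for $W_1$.*

*(a) If $0<\lambda\le1$ and $\|\partial^\alpha F\|_\infty\lesssim\lambda^{-|\alpha|}$ for $|\alpha|\le\lceil\tau\rceil$, then $|\int F(\mu-\nu)|\lesssim\lambda^{-\tau}D(\mu,\nu)$.*

*(b) Partition $\mathbb T$ into cubes $R$ of sides $\lambda_R$. Suppose that on each $R$ the function $\mu-\nu$ is orthogonal to the polynomials of degree less than $\tau$, and that $\int_R|\mu-\nu|\lesssim|R|$. Then*

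$$
D(\mu,\nu)\lesssim\Big(\sum_R\lambda_R^p|R|\Big)^{\tau/p}.
$$

*Proof.* MMD is dual to the RKHS norm, and $W_1$ is dual to the Lipschitz seminorm. Part (a) follows because interpolation gives $\|F\|_{H^\tau}\lesssim\lambda^{-\tau}$.

For (b) with MMD, (2.1) gives

$$
\Big|\int f(\mu-\nu)\Big|\lesssim\sum_R\lambda_R^\tau|R|^{1/2}|f|_{H^\tau(R)},
$$

and we apply Cauchy–Schwarz. For $W_1$, subtract from a 1-Lipschitz $f$ its value at the center of each cube. ∎

### 2.2 Lower bounds

Fix $v\in\mathcal U_r$ and write $P_t\mu=\phi_t\#\mu$. The idea is that $P_t$ moves $\rho_v$ exactly as fast as it moves $\eta$. If $\rho_v$ oscillates rapidly in every direction, this forces $v$ to be slow on most of the torus.

Call $x$ *$(A,\Lambda)$-regular* if $|v(x)|\le A$ and $|\nabla v|\le A/\Lambda$ on the ball $B(x,\Lambda)$. In that case $|v|\le2A$ on this ball. Let $Z(A,\Lambda)$ be the set of points with $|v|\le A$ that are not $(A,\Lambda)$-regular, and put

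$$
z(A,\Lambda)=|Z(A,\Lambda)|,\qquad m(A)=\big|\{|v|>A\}\big| .
$$

**Lemma 2.2.** *For $t>0$ and $k\ge1$,*

$$
\|(I-P_t)^k\rho_v\|_{L^1}=\|(I-P_t)^k\eta\|_{L^1}. \tag{2.2}
$$

*Let $\Theta(t)$ denote this quantity for $k=1$. For all $A,\Lambda>0$,*

$$
\Theta(t)\lesssim m(A)+z(A,\Lambda)+tA/\Lambda. \tag{2.3}
$$

*Proof.* The operator $P_1$ is an isometry of $L^1$. It commutes with $P_t$ because $v$ is autonomous. This gives (2.2). Also,

$$
\Theta(t)=\|\eta-P_{-t}\eta\|_{L^1}=2\int(1-\det\nabla\phi_t)_+ .
$$

We may assume $tA/\Lambda<1/2$. The trajectory of a regular point $x$ then stays in $B(x,\Lambda)$ until time $t$, so $\det\nabla\phi_t(x)\ge\exp(-\sqrt d\,tA/\Lambda)$. At all other points the integrand is at most one. ∎

The radius and the inducing points limit the size of the irregular set.

**Lemma 2.3.** *For $A>0$ and $0<\Lambda\le1$,*

$$
z(A,\Lambda)\lesssim\big(\Lambda\,(r/A)^{1/s}\big)^{1/2}. \tag{2.4}
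$$

*If $v\in\mathcal U_r^X$ and $X$ has at most $J$ points, then also*

$$
z(A,\Lambda)\lesssim\log^{d+1}(2+r/A)\,\big(\Lambda J^{1/d}\big)^{1/2}. \tag{2.5}
$$

*Proof.* Let $Q$ be a cube of side $H\ge\Lambda$. Suppose a polynomial map $q$ of degree at most $k$, with $k\ge1$, satisfies

$$
|v-q|+H|\nabla(v-q)|\le A/2\quad\text{on }3Q. \tag{2.6}
$$

We claim that $|Z(A,\Lambda)\cap Q|\lesssim k^{d+1}(\Lambda/H)|Q|$.

Put $\sigma=12d\Lambda$ and let $x\in Z(A,\Lambda)\cap Q$, so that $|q(x)|\le2A$. Suppose that $|\partial^\alpha q_l(x)|\le2A\sigma^{-|\alpha|}$ for all $\alpha,l$. Taylor's formula then gives

$$
|\nabla q|\le2dA\sigma^{-1}e^{d\Lambda/\sigma}<A/(2\Lambda)\quad\text{on }B(x,\Lambda),
$$

so $x$ is regular, a contradiction. Hence there are $\alpha,l,i$ such that $f=\partial^\alpha q_l$ and $a=2A\sigma^{-|\alpha|}$ satisfy

$$
|f(x)|\le a,\qquad|\partial_if(x)|>a/\sigma .
$$

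On a line parallel to the $i$-th axis, $f$ has at most $k$ intervals of monotonicity, so $\int_{|f|\le a}|\partial_if|\le2ka$. The two inequalities therefore hold on a subset of the line of length at most $2k\sigma$. There are $O(k^d)$ triples $(\alpha,l,i)$, and the claim follows.

To prove (2.4), put $\Lambda_A=(A/r)^{1/s}$. The bound is trivial if $\Lambda\ge\Lambda_A$, and $Z$ is empty if $A\ge\|\nabla v\|_\infty$. So assume $\Lambda<\Lambda_A\lesssim1$. Tile $\mathbb T$ by cubes of side $H\ge\Lambda$ with $H\asymp(\Lambda\Lambda_A)^{1/2}$. By (2.1) and Chebyshev's inequality, (2.6) holds with $k=s-1$ except on cubes of total volume $O((H/\Lambda_A)^{2s})$. The remaining cubes contribute $O(\Lambda/H)$.

To prove (2.5), assume $\Lambda J^{1/d}<1$ and take $H\ge\Lambda$ with $H\asymp(\Lambda J^{-1/d})^{1/2}$. Away from $X$ we have $(1-\Delta)^sv=0$, so $w(x,y)=v(x)\cos y$ solves $\Delta^sw=0$. Solutions of this equation in a ball of radius $R$ satisfy the interior estimate $|\nabla w|\lesssim R^{-1}\sup|w|$ at the center. Iterating on nested balls gives

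$$
|\partial^\alpha v(x)|\le\big(C|\alpha|/\operatorname{dist}(x,X)\big)^{|\alpha|}\|v\|_\infty .
$$

Suppose the center of $Q$ is at distance at least $C_1H$ from $X$, with $C_1$ large. The Taylor polynomial of degree $k$ then makes the left side of (2.6) $O(2^{-k}r)$. Thus (2.6) holds with $k\lesssim\log(2+r/A)$. The other cubes have total volume $O(JH^d)$. ∎

We now define the hard targets. Fix a small $\beta\in(0,1/8)$ and a large integer $G$. Call $\varepsilon$ *admissible* if $\varepsilon=G^{-2n}$ for an integer $n\ge1$. Put $\lambda_k=G^k\varepsilon$ for $0\le k<n$, and

$$
g(y)=1+\beta\cos(2\pi y)+\beta\sum_{k<n}2^{-k}\cos(2\pi y/\lambda_k),\qquad
\nu_\varepsilon(x)=\prod_{i=1}^d g(x_i).
$$

Let $S$ be the inverse of $y\mapsto\int_0^yg$, and let $S_t=\mathrm{id}+t(S-\mathrm{id})$. The field with components $v_i^\dagger(t,x)=(S-\mathrm{id})(S_t^{-1}(x_i))$ transports $\eta$ to $\nu_\varepsilon$. Since $|S'-1|\lesssim\beta$, its derivatives in $x$ and $t$ are $O(\beta)$. We choose $\beta$ so that $\nu_\varepsilon\in\mathcal L_L$, and we write

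$$
\kappa=\varepsilon^{-\tau}D(\rho_v,\nu_\varepsilon).
$$

**Lemma 2.4.** *If $G$ is large enough, then for $0<A\le A'$, $\Lambda>0$ and $0\le k<n$,*

$$
m(A/2)-m(A)\lesssim2^k\Big[m(A')+z(A,\Lambda)+z(A',\Lambda)+\frac{A'\lambda_k}{A\Lambda}+\kappa\Big(\frac{\varepsilon}{\lambda_k}\Big)^\tau\Big].
$$

*Proof.* Write $\lambda=\lambda_k$ and $t=\lambda/(4A)$. We may assume that $\lambda/\Lambda$ is small. Tile $\mathbb T$ by cubes $Q$ of side $\lambda$ with centers $x_Q\in\lambda\mathbb Z^d$. Let $\mathcal G$ consist of the cubes containing an $(A,\Lambda)$-regular point $y_Q$ with $|v(y_Q)|>A/2$. Then

$$
\lambda^d\,\#\mathcal G\ge m(A/2)-m(A)-z(A,\Lambda). \tag{2.7}
$$

For $Q\in\mathcal G$ put $\xi_Q=v(y_Q)/(4A)$. Choose a coordinate $i$ with $1/(8\sqrt d)\le|\xi_{Q,i}|\le1/4$. Fix $\psi\in C_c^\infty(-1,1)$ whose integer translates sum to one, and define

$$
f_Q(x_Q+\lambda y)=\operatorname{sign}(\xi_{Q,i})\sin(2\pi y_i)\prod_l\psi(y_l),\qquad
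\tilde f_Q=f_Q(\cdot+\lambda\xi_Q).
$$

We first compute $\int(\tilde f_Q-f_Q)\nu_\varepsilon$. In each coordinate $l$ we can write

$$
g(x_{Q,l}+\lambda y)=c_l+\beta2^{-k}\cos(2\pi y)+e_l(y),
$$

where $c_l\in[1/2,2]$ is the value at $x_{Q,l}$ of the constant term and the terms coarser than $\lambda$. The coarser terms vary by $O(\beta2^{-k}/G)$ on $|y|\le2$. For $\cos(2\pi\cdot)$ this uses $\lambda\le G^{-n-1}$. Against a $C^1$ function $\chi$ supported in $[-2,2]$, a finer term $k'<k$ contributes $O(\beta2^{-k'}G^{k'-k}\|\chi\|_{C^1})$, by integration by parts. Therefore

$$
\Big|\int\chi e_l\Big|\le C\beta2^{-k}G^{-1}\|\chi\|_{C^1},
$$

with $C$ independent of $G$. Integrating a 1-periodic function against a translate of $\psi$ gives its mean. Hence, for $G$ large,

$$
\int(\tilde f_Q-f_Q)\nu_\varepsilon
=\beta2^{-k}\lambda^d\Big(\tfrac12|\sin2\pi\xi_{Q,i}|\prod_{l\ne i}c_l+O(1/G)\Big)\gtrsim2^{-k}\lambda^d .
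$$

Let $f=\sum_{\mathcal G}f_Q$ and $\tilde f=\sum_{\mathcal G}\tilde f_Q$. The supports have bounded overlap, so both functions satisfy the hypothesis of Lemma 2.1(a).

A forward or backward trajectory starting within $O(\lambda)$ of $y_Q$ moves at most $\lambda/2$ in time $t$. Along it, $|v-v(y_Q)|\lesssim\lambda A/\Lambda$. Thus $f_Q\circ\phi_t-\tilde f_Q$ is supported within $O(\lambda)$ of $y_Q$ and has size $O(\lambda/\Lambda)$. Summing gives $\|f\circ\phi_t-\tilde f\|_\infty\lesssim\lambda/\Lambda$. Consequently,

$$
\begin{aligned}
2^{-k}\lambda^d\,\#\mathcal G
&\lesssim\int(\tilde f-f)(\nu_\varepsilon-\rho_v)+\int(\tilde f-f\circ\phi_t)\rho_v+\int f\,(P_t\rho_v-\rho_v)\\
&\lesssim\kappa(\varepsilon/\lambda)^\tau+\lambda/\Lambda+\Theta(t).
\end{aligned}
$$

Apply (2.3) with $A'$ in place of $A$, and then (2.7). ∎

The lemma bounds the volume moving at one speed by the volume moving much faster. We next sum this relation over all speeds.

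**Proposition 2.5.** *If $G$ is large enough, then for all sufficiently small admissible $\varepsilon$, all $r,A>0$ and all $v\in\mathcal U_r$,*

$$
m(A)\lesssim\delta^{1/4}+\kappa,\qquad\text{where }\delta=\varepsilon\,(r/A)^{1/s}.
$$

*Proof.* Assume $\delta\le1$. Put $\gamma=1/(8s)$ and $\omega=\gamma/4$, and require $G^\omega\ge2$. Since $v$ is bounded,

$$
M=\sup_{u\ge1}u^\omega m(uA)<\infty .
$$

Fix $u\ge1$ with $m(uA/2)>0$. Then $uA\lesssim r$, that is, $u^{1/s}\lesssim\delta/\varepsilon$. In particular $\varepsilon u^\gamma\lesssim\varepsilon^{7/8}$. For small $\varepsilon$ there is therefore $k<n$ with $\lambda_k\le\varepsilon u^\gamma<G\lambda_k$, and then $2^k\le u^{\gamma\omega}$. Moreover,

$$
\Lambda:=\varepsilon\delta^{-1/2}u^{4\gamma}\lesssim\varepsilon^{1/2},
$$

so $\Lambda\le1$.

Apply Lemma 2.4 to the speeds $uA$ and $Ru^{1+\gamma}A$, with $R\ge1$ to be chosen. By (2.4), both $z$ terms are $O(\delta^{1/4}u^{-2\gamma})$. Since $\tau\ge1/2$,

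$$
\begin{aligned}
m(uA/2)-m(uA)
&\lesssim u^{\gamma\omega}\Big[MR^{-\omega}u^{-\omega-\gamma\omega}+R\delta^{1/4}u^{-2\gamma}+\kappa u^{-\gamma\tau}\Big]\\
&\le u^{-\omega}\big(MR^{-\omega}+R\delta^{1/4}+\kappa\big).
\end{aligned}
$$

This is trivial when $m(uA/2)=0$, so it holds for all $u\ge1$. Summing it over $2u,4u,8u,\dots$ gives

$$
M\le C\big(MR^{-\omega}+R\delta^{1/4}+\kappa\big),
$$

with $C$ independent of $R$. Choose $R$ so that $CR^{-\omega}\le1/2$, and use $m(A)\le M$. ∎

*Proof of Main Theorem 1(i).* The function $\cos(2\pi x_1/\varepsilon)$ has integral $\beta/2$ against $\nu_\varepsilon$ and integral zero against $\eta$. Also $\|\rho_v-\eta\|_{L^1}=\Theta(1)$. Lemma 2.1(a) and (2.3) therefore give

$$
1\lesssim\kappa+m(\varepsilon)+z(\varepsilon,\Lambda)+\varepsilon/\Lambda\qquad\text{for all }\Lambda>0. \tag{2.8}
$$

Take the largest admissible $\varepsilon\le c_0r^{-1/(s-1)}$. Put $\delta=\varepsilon(r/\varepsilon)^{1/s}\le c_0^{1-1/s}$ and $\Lambda=\varepsilon\delta^{-1/2}\le1$. Proposition 2.5 and (2.4) turn (2.8) into $1\lesssim\kappa+\delta^{1/4}$. For small $c_0$ this forces $\kappa\gtrsim1$ for every $v\in\mathcal U_r$. ∎

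*Proof of Main Theorem 1(ii).* If $J^{1/d}>r$, the claim follows from (i). Otherwise fix $\omega\in(0,1/24]$, on which constants may now depend. Choose an admissible $\varepsilon$ with

$$
\delta:=\varepsilon J^{1/d}\asymp c_0r^{-24\omega}.
$$

Put $Y=r/\varepsilon\lesssim r^3/c_0$ and $\Lambda=\varepsilon\delta^{-1/2}\le1$. Let $v\in\mathcal U_r^X$. By (2.5), $z(A,\Lambda)\lesssim Y^\omega\delta^{1/4}$ for all $A\ge\varepsilon$.

Let $M=\sup_{u\ge1}u^\omega m(u\varepsilon)$. Apply Lemma 2.4 with $k=0$ to the speeds $u\varepsilon$ and $Ru\varepsilon$. Its left side vanishes unless $u\lesssim Y$, so

$$
m(u\varepsilon/2)-m(u\varepsilon)\lesssim u^{-\omega}\big(MR^{-\omega}+RY^{2\omega}(\delta^{1/4}+\kappa)\big).
$$

Sum and absorb $M$ as in Proposition 2.5. Inserting the result in (2.8) gives $1\lesssim Y^{2\omega}(\delta^{1/4}+\kappa)$.

Since $Y^{2\omega}\delta^{1/4}\lesssim c_0^{1/6}$, a small $c_0$ forces $\kappa\gtrsim r^{-6\omega}$. Hence

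$$
D(\rho_v,\nu_\varepsilon)\gtrsim r^{-(6+24\tau)\omega}J^{-\tau/d}.
$$

As $\omega$ can be arbitrarily small, (ii) follows. ∎

**Remark 2.6.** The argument gives three further facts.

(a) *Optimal fields are mostly slow.* Let $r$ be large and $\varepsilon\asymp C_2r^{-1/(s-1)}$. Suppose $v\in\mathcal U_r$ satisfies $D(\rho_v,\nu_\varepsilon)\le C_1r^{-\tau/(s-1)}$. Taking $C_2$ and then $C_3$ large in Proposition 2.5 shows that $|v|\le C_3r^{-1/(s-1)}$ on 99% of $\mathbb T$. Yet testing with $\cos2\pi x_1$ gives $W_1(\rho_v,\eta)\gtrsim1$.

(b) *Dimension one is worse.* Nothing in this subsection uses $d\ge2$. On the circle, fix a small $A$ and take $\varepsilon\asymp c_0r^{-1/s}$ with $c_0$ small. Proposition 2.5 gives $\kappa\gtrsim1$ or $m(A)\le A$. In the second case no point moves farther than $2A$, because trajectories are monotone. Testing with $\cos2\pi x$ then gives $D\gtrsim1$. So the worst-case bias is at least of order $r^{-\tau/s}$.

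(c) *Boundary conditions.* Fields in $H_0^s((0,1)^d)$ extend periodically, and the flow of $v^\dagger$ above preserves the cube. Lemma 2.1(a) also holds for $W_1$ and Sobolev MMDs on the cube. Part (i) therefore holds there for velocity spaces embedded in $H^s_0$, whose elements vanish at the boundary as in [1].

### 2.3 The upper bound

We construct a field whose divergence equals one outside a grid of small traps. Each trap collects a prescribed volume at an exponential rate. A trap can only hold against a slow ambient flow, so all long-range flux is routed through a tree of thin pipes.

Let $p$ be as in Lemma 2.1, and fix $\theta$ with

$$
\frac{d+1}{2s+d-1}<\theta<\frac{d-1}{p+d-1}. \tag{2.9}
$$

This is possible exactly when $s>1+p(d+1)/(2(d-1))$. For MMD this condition is (1.2). For $W_1$ it holds because $s\ge3$ and $d\ge2$.

Let $\gamma\le1/(4b)$ be a negative power of two, to be fixed at the end. Constants depend on $\gamma$ only when marked $\lesssim_\gamma$. Let $\varepsilon=2^{-n}\le\gamma$. For $0\le j\le n$ put

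$$
\ell_j=2^j\varepsilon,\qquad w_j=2^{\theta j}\varepsilon .
$$

Let $\mathcal D_j$ be the family of dyadic cubes $Q$ of side $\ell_j$, with centers $x_Q$. We call the cubes of $\mathcal D_0$ *cells*. Fix a smooth radial probability density $\zeta$ supported in $B(0,1/4)$, and write $\zeta_w=w^{-d}\zeta(\cdot/w)$.

For $j<n$ and $Q\in\mathcal D_j$ with parent $Q'$, let $(x(t),w(t))$ interpolate linearly from $(x_Q,w_j)$ to $(x_{Q'},w_{j+1})$. Define the *pipe*

$$
F_Q(x)=\int_0^1\zeta_{w(t)}(x-x(t))\Big[\dot x(t)+\frac{\dot w(t)}{w(t)}(x-x(t))\Big]dt .
$$

The divergence of the integrand is $-\partial_t[\zeta_{w(t)}(x-x(t))]$. For fixed $x$, the integrand vanishes outside a set of times of measure $O(w_j/\ell_j)$. Hence

$$
\operatorname{div}F_Q=\zeta_{w_j}(\cdot-x_Q)-\zeta_{w_{j+1}}(\cdot-x_{Q'}),\qquad
|\partial^\alpha F_Q|\lesssim_\alpha w_j^{1-d-|\alpha|}. \tag{2.10}
$$

The support of $F_Q$ lies in the interior of $Q'$ and within $w_j/2$ of the segment $[x_Q,x_{Q'}]$.

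Let $E_j$ be the union of the cells that meet the support of a pipe of level $j$. Given $j_0$, put $E=\bigcup_{j\ge j_0}E_j$. Cells in $E$ are *blocked*, and the other cells are *free*.

**Lemma 2.7.** *There is $j_0$, depending on $\gamma$ but not on $\varepsilon$, such that $|E|\le\gamma$ and $\mathbb T$ has a partition $\mathcal P$ into dyadic cubes $R$ with*

$$
\lambda_R\ge\varepsilon/\gamma,\qquad|E\cap R|\le2^d\gamma|R|,\qquad\sum_{R\in\mathcal P}\lambda_R^p|R|\lesssim_\gamma\varepsilon^p .
$$

*Proof.* Let $R$ be a dyadic cube of side $\lambda\ge\varepsilon$. If $\lambda>\ell_j$, it contains $(\lambda/\ell_j)^d$ pipes of level $j$. Otherwise it meets at most $2^d$ of them. Therefore

$$
|E_j\cap R|\lesssim\big[(w_j/\ell_j)^{d-1}+(w_j/\lambda)^{d-1}\big]|R|,\qquad|E_j|\lesssim(w_j/\ell_j)^{d-1}.
$$

Both terms are geometric in $j$. Choose $j_0$ large and $c_\gamma>0$ small so that $|E|\le\gamma$, and so that the levels $j\ge j_0$ with $w_j\le c_\gamma\lambda$ cover at most $\gamma|R|/2$ of any such $R$.

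Subdivide $\mathbb T$ dyadically, stopping at $R$ when $\lambda_R=\varepsilon/\gamma$ or $|E\cap R|>\gamma|R|$. The first assertion is immediate. The second holds because the parent of $R$ was not stopped, or because $R=\mathbb T$.

The cubes stopped by the first rule contribute at most $(\varepsilon/\gamma)^p$ to the sum. Those of side $\lambda$ stopped by the second rule have total volume at most $(2/\gamma)\sum_{w_j>c_\gamma\lambda}|E_j|$. Summing over dyadic $\lambda$, their contribution is

$$
\lesssim_\gamma\sum_jw_j^p(w_j/\ell_j)^{d-1}=\varepsilon^p\sum_j2^{j[\theta(p+d-1)-(d-1)]}.
$$

The series converges by (2.9). ∎

A *weight* is a probability density $a$ that is constant on cells, vanishes on blocked cells, and takes values $a_Q\in[1/(2b),4b]$ on free cells.

We need two auxiliary fields. First, solving a Poisson equation on the unit torus gives a fixed smooth periodic field $F^{\rm src}$ with

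$$
\operatorname{div}\big[\varepsilon F^{\rm src}(x/\varepsilon)\big]=1-\sum_{Q\in\mathcal D_0}\varepsilon^d\zeta_\varepsilon(x-x_Q).
$$

Second, for small $\sigma>0$ let $F^{\rm trap}$ be the smooth radial field on $\mathbb R^d$ with divergence $\zeta-\zeta_\sigma$. By Gauss's theorem it is supported in $B(0,1/4)$. Its outward component on $|x|=\sigma$ is at most $-c\sigma^{1-d}$.

For a weight $a$, define

$$
u_a=\varepsilon F^{\rm src}\Big(\frac x\varepsilon\Big)
+\sum_{Q\in\mathcal D_0}a_Q\,\varepsilon F^{\rm trap}\Big(\frac{x-x_Q}\varepsilon\Big)
+\sum_{j<n}\sum_{Q\in\mathcal D_j}\Big(\int_Q(1-a)\Big)F_Q .
$$

By (2.10), the divergence of the last sum telescopes. Its top term vanishes because $\int(1-a)=0$. Thus

$$
\operatorname{div}u_a=1-\sum_{Q\in\mathcal D_0}a_Q\varepsilon^d\zeta_{\sigma\varepsilon}(\cdot-x_Q). \tag{2.11}
$$

**Lemma 2.8.** *Let $T=2\log(1/\gamma)$. There is $\sigma$, depending on $\gamma$ but not on $\varepsilon$, such that every weight $a$ satisfies*

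$$
\|u_a\|_{H^s}\lesssim_\gamma\varepsilon^{1-s},\qquad\|u_a\|_{C^{2s}}\lesssim_\gamma\varepsilon^{1-2s}.
$$

*Moreover, if $u\in C^1$ satisfies $|u-u_a|\le\varepsilon$ and $|\operatorname{div}(u-u_a)|\le\gamma$, then*

$$
|\rho_{Tu}(Q)-a_Q\varepsilon^d|\lesssim\gamma\varepsilon^d\qquad\text{for every cell }Q. \tag{2.12}
$$

*Proof.* For fixed $\sigma$, the first two terms of $u_a$ satisfy the norm bounds by scaling. The level-$j$ part of the third term has derivatives of size $O(\ell_j^dw_j^{1-d-|\alpha|})$ and support of volume $O((w_j/\ell_j)^{d-1})$. Its $H^s$ and $C^{2s}$ norms are therefore at most constant multiples of

$$
\varepsilon^{1-s}2^{j[d+1-\theta(2s+d-1)]/2}\qquad\text{and}\qquad\varepsilon^{1-2s}2^{j[d-\theta(2s+d-1)]}.
$$

Both bounds are summable by (2.9).

For a free cell $Q$, let the *trap* $B_Q$ be the closed ball of radius $\sigma\varepsilon$ about $x_Q$. Only pipes of level less than $j_0$ enter $Q$. The outward component of $u$ on $\partial B_Q$ is thus at most $(C(j_0)-c\sigma^{1-d})\varepsilon$. Since $d\ge2$, we can choose $\sigma\le\gamma$ that makes this negative. Every trap is then forward invariant under the flow $\phi^u_t$ of $u$.

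The set $W_t=\phi^u_{-t}(B_Q)$ contains $B_Q$ and misses all other traps. Liouville's formula and (2.11) give

$$
\frac{d}{dt}|W_t|=-\int_{W_t}\operatorname{div}u=a_Q\varepsilon^d-(1+e(t))|W_t|,\qquad|e(t)|\le\gamma .
$$

Since $|W_0|\lesssim\gamma\varepsilon^d$ and $e^{-T/2}=\gamma$, we obtain

$$
\rho_{Tu}(B_Q)=|W_T|=a_Q\varepsilon^d+O(\gamma\varepsilon^d).
$$

A backward trajectory that starts outside the traps stays outside them, where $\operatorname{div}u\ge1/2$. Hence $\rho_{Tu}\le\gamma$ outside the traps, and (2.12) follows. ∎

Because (2.12) is stable under perturbation, we can pass to inducing points without Grönwall's inequality.

**Lemma 2.9.** *If $h=h_X$ is small enough, there is a linear map $I_X$ from $C^{2s}(\mathbb T)$ to the span of $\{U(\cdot-x)\}_{x\in X}$ such that*

$$
\|f-I_Xf\|_\infty+h\|\nabla(f-I_Xf)\|_\infty+h^s\|f-I_Xf\|_{H^s}\lesssim h^{2s}\|f\|_{C^{2s}}.
$$

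*Proof.* Write $f=U*g$ with $g=(1-\Delta)^sf$. Tile $\mathbb T$ by cubes $Q$ of side $H\asymp h$, with $H/h$ large. By Markov's inequality, every polynomial $q$ of degree at most $2s$ satisfies $\sup_Q|q|\le2\max_{X\cap Q}|q|$.

By Hahn–Banach, each coefficient of $q$ in a scaled monomial basis is then represented by a measure on $X\cap Q$ of total variation $O(1)$. Combining these gives a measure $\mu_Q$ on $X\cap Q$ that depends linearly on $g$. It has the same moments as $g1_Q$ up to degree $2s$, and total variation $O(H^d\|g\|_\infty)$.

Set $I_Xf=U*\sum_Q\mu_Q$ and $\mu=g-\sum_Q\mu_Q$, so that $f-I_Xf=U*\mu$. Normalize $\|g\|_\infty=1$. For $i=0,1$, the Gaussian decay of the heat kernel gives

$$
\|\nabla^ie^{t\Delta}\mu\|_\infty\lesssim
\begin{cases}
t^{-i/2}(H/\sqrt t)^d,&t\le H^2,\\
t^{-i/2}(H/\sqrt t)^{2s+1},&t\ge H^2 .
\end{cases}
$$

The second line uses the vanishing moments and a Taylor expansion on each cube.

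Insert these bounds in

$$
U*\mu=\Gamma(s)^{-1}\int_0^\infty t^{s-1}e^{-t}e^{t\Delta}\mu\,dt .
$$

Since $2s>d+1$, we get $\|\nabla^i(U*\mu)\|_\infty\lesssim H^{2s-i}$. Finally, $\|U*\mu\|_{H^s}^2=\int(U*\mu)\,d\mu\lesssim H^{2s}$. ∎

*Proof of Main Theorem 1(iii).* Let $\nu\in\mathcal M_b$, and suppose $h_X\le c_1\varepsilon$ with $c_1=c_1(\gamma)$ small. By Lemmas 2.8 and 2.9, for every weight $a$ the field $u=I_Xu_a$ satisfies (2.12). It also satisfies $\|Tu\|_{H^s}\le C_1\varepsilon^{1-s}$, with $C_1=C_1(\gamma)$. We will choose $a$ so that the local moments of $\rho_{Tu}$ equal those of $\nu$.

Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\tau$ on each $R\in\mathcal P$. Let $\Pi$ be the $L^2$ projection onto $\mathcal V$. The set

$$
\mathcal C=\Big\{f\in\mathcal V\ \Big|\ \int f=0,\ \|f\|_\infty\le\frac1{2b}\Big\}
$$

is compact and convex.

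For $f\in\mathcal C$, replace $\nu+f$ by its average on each free cell and by zero on each blocked cell. This removes mass at most $2b\gamma\le1/2$, so normalizing gives a weight $a$. Define

$$
v_f=T\,I_Xu_a,\qquad g_f=\nu+f-\rho_{v_f},\qquad\Psi(f)=\Pi g_f .
$$

The map $\Psi$ is continuous, since $f\mapsto v_f$ is continuous into $C^1$. Also $\int\Psi(f)=0$.

By (2.12), $\int_Q|g_f|\lesssim\varepsilon^d$ on every cell, and $|\int_Qg_f|\lesssim\gamma\varepsilon^d$ on every free cell. Let $R\in\mathcal P$, and let $q$ be a polynomial of degree less than $\tau$ with $\sup_R|q|\le1$. Its oscillation on a cell of $R$ is $O(\varepsilon/\lambda_R)=O(\gamma)$. Lemma 2.7 therefore gives

$$
\Big|\int_Rq\,g_f\Big|\lesssim\gamma|R|+|E\cap R|\lesssim\gamma|R| .
$$

By equivalence of norms on polynomials, $\|\Psi(f)\|_\infty\le C_*\gamma$, where $C_*$ is independent of $\gamma$ and $\varepsilon$.

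Now fix $\gamma$ so that $C_*\gamma\le1/(2b)$. Then $\Psi$ maps $\mathcal C$ into itself, and Brouwer's theorem gives a fixed point $f$. The fixed-point equation says that $\Pi(\nu-\rho_{v_f})=0$. Lemmas 2.1(b) and 2.7 now yield $D(\rho_{v_f},\nu)\lesssim\varepsilon^\tau$.

Finally, let $\varepsilon$ be the smallest power of two that is at least $\max\{h_X/c_1,(C_1/r)^{1/(s-1)}\}$. If $\varepsilon\le\gamma$, then $v_f\in\mathcal U_r^X$ and the bound follows. Otherwise the claimed bound is at least a positive constant, and $v=0$ suffices. ∎

This gives a counterpart of (1.1) in which the target is sampled and the reference is integrated exactly.

**Corollary 2.10.** *Let $D=\mathrm{MMD}_K$ and assume (1.2). Let $\nu^N$ be the empirical measure of $N$ independent samples from $\nu\in\mathcal M_b$, and let $\hat v$ minimize $D(\rho_v,\nu^N)$ over $\mathcal U_r^X$. With probability at least $1-\delta$,*

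$$
D(\rho_{\hat v},\nu)\lesssim h_X^\tau+\frac{1+\sqrt{\log(1/\delta)}}{\sqrt N}+r^{-\tau/(s-1)}.
$$

*Proof.* As in [19], the triangle inequality bounds the left side by $\mathcal E(\nu;\mathcal U_r^X)+2D(\nu^N,\nu)$. We have $\mathbb E\,D(\nu^N,\nu)^2\le N^{-1}\sup_xK(x,x)$, and changing one sample changes $D(\nu^N,\nu)$ by $O(1/N)$. Apply McDiarmid's inequality and Main Theorem 1(iii). ∎

### 2.4 Separation from time-dependent flows

To treat a smoother target we use (2.2) with $k=s$, together with the following estimate.

**Lemma 2.11.** *For $v\in\mathcal U_r$, $\mu\in H^s$ and $t>0$,*

$$
\|(I-P_t)^s\mu\|_{L^1}\lesssim(tr)^s\|\mu\|_{H^s}.
$$

*Proof.* Let $\mathcal A\mu=-\operatorname{div}(\mu v)$. Since $s>d/2$, multiplication by an $H^s$ function is bounded on $H^j$ for $0\le j\le s$. Hence $\mathcal A:H^j\to H^{j-1}$ has norm $O(r)$ for $1\le j\le s$.

The identity $\partial_t(f\circ\phi_t)=v\cdot\nabla(f\circ\phi_t)$ gives, by duality,

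$$
(P_t-I)\mu=\int_0^tP_{t'}\mathcal A\mu\,dt'\qquad\text{for }\mu\in H^1 .
$$

Iterate $s$ times, using that the operators $P_t$ commute and are isometries of $L^1$. ∎

*Proof of Main Theorem 2.* For $k\ge1$ let $n_k=2^{2^k}$, and define

$$
g_k=\frac{n_k^{1/2-s}}{d}\sum_{i=1}^d\cos(2\pi n_kx_i),\qquad
\nu_k=1+\sum_{l\le k}g_l,\qquad\nu=\lim_k\nu_k .
$$

Set $\nu_0=1$. All these densities are at least $1/2$. The field

$$
Y_k=-(2\pi d)^{-1}n_k^{-1/2-s}\big(\sin2\pi n_kx_i\big)_{i\le d}
$$

has divergence $-g_k$.

On $[1-2^{1-k},1-2^{-k}]$, let $\chi_k$ be a rescaled copy of a fixed smooth step from $0$ to $1$ that is constant near its endpoints. On this interval put

$$
v^\dagger(t,\cdot)=\frac{\chi_k'(t)\,Y_k}{\nu_{k-1}+\chi_k(t)g_k}.
$$

By the continuity equation, this field transports $\nu_{k-1}$ to $\nu_k$. For every $j$ we have

$$
\|\partial_t^jv^\dagger(t,\cdot)\|_{C^s}\lesssim_j2^{k(j+1)}n_k^{-1/2}\longrightarrow0\qquad(k\to\infty).
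$$

With $v^\dagger(1,\cdot)=0$, the field therefore lies in $C^\infty([0,1];H^s)$ and transports $\eta$ to $\nu$.

Now let $v\in\mathcal U_r$. We may assume that $D(\rho_v,\nu)$ is small. Testing with $\cos(2\pi n_1x_1)$ then shows that $\|v\|_\infty\gtrsim1$. Choose $x_0$ and $i$ with $A:=|v_i(x_0)|\ge\|v\|_\infty/\sqrt d$.

Let $\ell=c_0/r$, and let $n=n_k$ be the first frequency with $n_k\ge C_0r^{4(s+d)}$. Here $c_0$ is small, and $C_0$ is large depending on $c_0$. Once these are fixed, $n\lesssim r^{8(s+d)}$. Put $t=1/(2nA)$ and

$$
f(x)=\zeta\Big(\frac{x-x_0}\ell\Big)\cos(2\pi nx_i),\qquad
F=\sum_{j=0}^s(-1)^j\binom sj f\circ\phi_{jt}.
$$

Then $\int F\mu=\int f\,(I-P_t)^s\mu$ for every density $\mu$. We have $\|\nu_{k-1}\|_{H^s}\lesssim n^{1/4}$ and $\|\nu-\nu_k\|_\infty\lesssim n^{1-2s}$. So (2.2) and Lemma 2.11 give

$$
\Big|\int F\rho_v\Big|+\Big|\int F\nu_{k-1}\Big|+\Big|\int F(\nu-\nu_k)\Big|
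\lesssim(r/n)^sn^{1/4}\le C_0^{-1/4}r^{-d}n^{1/2-s}.
$$

It remains to estimate $\int Fg_k$. Points move by $O(1/n)$ up to time $st$, so $F$ is supported in $B(x_0,\ell)$. On this ball, the $i$-th coordinate of $\phi_{jt}(x)$ equals $x_i\pm j/(2n)+O(r\ell/n)$. Hence

$$
F=2^sf+O\big(r\ell+1/(n\ell)\big)\quad\text{on }B(x_0,\ell).
$$

Integration by parts gives

$$
\int f\sum_{i'}\cos(2\pi nx_{i'})=\ell^d\big(\tfrac12+O(1/(n\ell))\big).
$$

Thus $\int Fg_k\gtrsim\ell^dn^{1/2-s}$ when $c_0$ is small and $C_0$ is large. Increasing $C_0$ if necessary, we conclude that

$$
\int F(\nu-\rho_v)\ge n^{-s}.
$$

Since $tr\lesssim1$, the function $F$ is bounded and $O(n)$-Lipschitz. Mollifying it at scale $\lambda=cn^{-s-1}$ changes the last integral by at most $n^{-s}/2$. Lemma 2.1(a) now gives

$$
D(\rho_v,\nu)\gtrsim n^{-s-(s+1)\tau}\gtrsim r^{-C}.\qquad∎
$$

## 3 Conclusion

In dimension at least two, the worst-case bias of autonomous KODE over Lipschitz-reachable targets has exact order $r^{-\tau/(s-1)}$. This holds in MMD under (1.2), and in $W_1$ for every integer $s>d/2+1$. The exponential factor in (1.1) is not needed to attain this rate, and the number of inducing points required is determined up to an arbitrarily small power of $r$.

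Several questions remain open.

1. The MMD lower bounds hold for every integer $s>d/2+1$, but we match them only under (1.2). For the Laplace loss this condition reads $s>(d+5)/2+2/(d-1)$.
2. We do not know whether the factor $r^{-\omega}$ in Main Theorem 1(ii) can be removed.
3. The upper bound is proved on the torus with a uniform reference, and Corollary 2.10 does not sample that reference. Boundaries and empirical references need further arguments.
4. The exponent in Main Theorem 2 is not optimized, and the sharp rate for targets of prescribed positive smoothness is unknown.
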